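# Optimal Maximum State Entropy Exploration in the Single-Trial Regime Is Not Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning methods for discounted general-utility Markov decision processes (GUMDPs) in the single-trial regime cut the trajectory at a finite horizon. We ask whether this cut can be removed, so that exactly optimal actions are computed. First, we show that for maximum state entropy exploration it cannot. For every rational discount factor, there is a finite, fully observed environment with rational transition probabilities in which no optimal policy is computable. Second, we show that when the discount factor is the reciprocal of an integer, every quadratic objective, including imitation learning, has a computable finite-memory optimal policy. Third, we show that degree two is the limit: for the same discount factors, convex cubic objectives are undecidable.

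## 1 Introduction

In a GUMDP, the agent minimizes a function of its visitation frequencies. A central example is maximum state entropy exploration (Hazan et al., 2019). In the single-trial regime, the function is applied to the frequencies of one trajectory. Optimal policies may then need the history, and finding them for a finite horizon is NP-hard (Mutti et al., 2022).

Santos, Sardinha and Melo (2026) study the infinite-horizon discounted problem. They truncate it at a horizon $H$, prove that the truncated problem is NP-hard, and solve it by tree search in an *occupancy MDP*, whose state records the discounted visits made so far. After any given history, every sufficiently large $H$ yields an action that is exactly optimal for the original problem, because there are finitely many actions. *Can a planner know when $H$ is large enough? Can an optimal policy be computed at all?*

Undecidability is known for partially observed MDPs (Madani et al., 2003). For fully observed finite MDPs, several exact problems have been shown to be at least as hard as open problems in number theory (Randour et al., 2014; Piribauer and Baier, 2023). On the positive side, Bertrand et al. (2026) give algorithms for a broad class of utilities of a scalar discounted return. To our knowledge, none of this work determines whether the entropy objective, or any convex single-trial objective, is undecidable.

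We make three contributions:

1. For state entropy and every rational discount factor $\gamma$, we construct one finite GUMDP with no computable optimal policy. It has no rewards or constraints, and the action matters in only three states.
2. For $\gamma=1/b$ with $b$ an integer, we show that the untruncated occupancy MDP of any quadratic objective reduces to a finite MDP.
3. For the same discount factors, we prove undecidability for convex cubic objectives.

## 2 Background

### 2.1 GUMDPs in the single-trial regime

A GUMDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P$, an initial distribution, a discount factor $\gamma\in(0,1)$, and a continuous objective $f$. All numerical data are rational. A trajectory has empirical occupancy
$$\mathbf d(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbf 1(s_t=s,a_t=a).$$
The agent minimizes $F_1(\pi)=\mathbb E_\pi f(\mathbf d)$ over randomized history-dependent policies. The truncated objective $F_{1,H}$ uses the renormalized occupancy of the first $H$ steps. The state entropy objective is
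$$f_{\rm ent}(d)=\sum_s d(s)\log d(s),\qquad d(s)=\sum_a d(s,a).$$

When $f$ depends only on state occupancies, duplicating an action changes nothing. We therefore list only the distinct actions at each state. A state with one action is *uncontrolled*, and $P_s$ denotes its transition law. We write $e_s$ and $e_{s,a}$ for unit vectors.

### 2.2 Optimal actions without truncation

Let $Q^*(h,a)$ be the infimum of the expected objective after history $h$ and action $a$, and let $V^*(h)=\min_aQ^*(h,a)$. An action attaining this minimum is *optimal after $h$*.

Since $f$ is uniformly continuous, $V^*(h_t)\to f(\mathbf d)$ uniformly over trajectories. Telescoping gives
$$F_1(\pi)-\mathbb E\,V^*(h_0)=\mathbb E_\pi\sum_{t\ge0}\big(Q^*(h_t,a_t)-V^*(h_t)\big).\tag{1}$$
Hence optimal policies exist, and a policy is optimal exactly when it almost surely takes only optimal actions. The same holds from any history onward.

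### 2.3 Computability

A policy is *computable* if an algorithm, given a history, approximates its action probabilities to any requested precision. Let $\mathbb N=\{1,2,\dots\}$. We use two classical facts about recursively enumerable (r.e.) sets.

- **The Davis–Putnam–Robinson–Matiyasevich theorem** (Davis, 1973). For every r.e. set $E\subseteq\mathbb N^k$, there is an integer polynomial $p$ such that $x\in E$ if and only if $p(x,y)=0$ for some tuple $y$ over $\mathbb N$. In particular, solvability of Diophantine equations is undecidable.
- **Inseparable sets** (Kleene; see Rogers, 1967). There are disjoint r.e. sets $E_+,E_-\subseteq\mathbb N$ such that no decidable set contains $E_+$ and avoids $E_-$.

## 3 Exact Policy Optimization for State Entropy

### 3.1 Optimal actions encode arbitrary computations

Our main result is the following.

**Theorem 1.** *Let $\gamma\in(0,1)$ be rational, and let $E_+,E_-\subseteq\mathbb N$ be disjoint r.e. sets. There is a GUMDP with objective $f_{\rm ent}$ and a computable family of state sequences $h_1,h_2,\dots$ such that:*

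1. *Each $h_n$ has positive probability under every policy and ends in a state with two actions, $+$ and $-$.*
2. *For $\sigma\in\{+,-\}$, action $\sigma$ is optimal after $h_n$ if and only if $n\notin E_{-\sigma}$.*

*Proof sketch* (complete proof in Appendices A.1–A.4). Late in a trajectory, the marginal cost of visiting a state is close to the logarithm of its occupancy. By choosing transition probabilities, we make the agent compare prescribed linear combinations of these logarithms. The agent thereby tests multiplicative identities between occupancies.

A random walk writes integers into the occupancies through the time it spends in loops. The identities express that these integers solve a Diophantine system. We add a special action that beats all others only when the tests are passed.

Finally, we let the agent choose between two copies of this environment that differ only in their special action. The copies have exactly the same value unless one of the special actions is ever useful. ∎

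### 3.2 Truncation cannot be removed

Theorem 1 has the following consequences (proof in Appendix A.5).

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$ and the objective $f_{\rm ent}$.*

1. *There is a GUMDP with no computable optimal policy, deterministic or randomized.*
2. *In that GUMDP, no computable horizon $H(h)$ guarantees that the actions optimal after $h$ for $F_{1,H(h)}$ are optimal for $F_1$.*
3. *Deciding whether an action is optimal after a history is co-r.e.-complete, even for one fixed GUMDP.*
4. *It is undecidable whether two given GUMDPs have the same optimal value.*

The first statement goes beyond the absence of a general solver. It also excludes programs written specifically for this one environment.

## 4 Exact Policy Optimization for Polynomial Objectives

One might suspect that Theorem 1 merely reflects the infinite state space of the occupancy MDP. The next result shows that the objective matters (proof in Appendix B.1).

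**Theorem 2.** *Let $\gamma=1/b$ for an integer $b\ge2$, and let $f$ be a polynomial of degree at most two with rational coefficients. Then the optimal value is rational, and some deterministic finite-memory policy is optimal. Both can be computed in exponential time. Optimality of an action after a history is decidable.*

This covers the imitation objective $\|d-d_\beta\|_2^2$ of Santos et al., and it does not require convexity. Intuitively, the rescaled gradient of $f$ moves on a lattice. When it strongly disfavors an action, that action can be discarded forever, so only a bounded part of the lattice matters.

The degree cannot be raised (proof in Appendix B.2).

**Theorem 3.** *Fix $\gamma=1/b$ for an integer $b\ge2$. For rational cubic objectives that are convex on the simplex, it is undecidable whether a given first action is optimal.*

## 5 Conclusion & Limitations

Exactly optimal state entropy exploration is not computable in the discounted single-trial regime. For polynomial objectives and $\gamma=1/b$, the boundary of decidability lies between degrees two and three.

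These results do not affect approximate planning, since the value differences involved can be extremely small. We leave three questions open:

- Theorem 1 concerns the entropy of states, as in Hazan et al. and Mutti et al. It does not cover the state-action entropy used in the experiments of Santos et al.
- We do not settle the comparison of the optimal entropy with a rational threshold.
- Theorem 2 makes no claim for other discount factors.

## A Supplementary materials for Sec. 3

Fix $\gamma$, put $B=1/(1-\gamma)$, and choose $L\in\mathbb N$ with $z:=\gamma^L\le1/16$.

### A.1 Diophantine equations as identities between discounted visits

Apply the Davis–Putnam–Robinson–Matiyasevich theorem to the r.e. set
$$\{(n,y_1,y_2): n\in E_\sigma\text{ and }y_1-y_2=\sigma\text{ for some }\sigma=\pm1\}.$$
Introduce unknowns for the monomials, and express products through $2uv=(u+v)^2-u^2-v^2$. This gives a system $\Sigma(n)$ in positive integer unknowns that include $y_1,y_2$. It consists of linear equations, which may involve $n$, and equations $y'=y^2$ between unknowns. Every solution has $y_1-y_2=\pm1$, and a solution with $y_1-y_2=\sigma$ exists exactly when $n\in E_\sigma$.

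Consider a directed graph with a source and a sink $\omega$, where the only edge leaving $\omega$ is a self-loop. A *run* is a walk from the source that stops on first reaching $\omega$. For a run, let $x(v)$ be the sum of $z^i$ over the steps $i\ge0$ at which it is at $v$. A *form* is an expression
$$\sum_{v\ne\omega}\alpha_v\log x(v)+\beta\,n\log z,\qquad \alpha_v,\beta\in\mathbb Z,\quad\sum_v\alpha_v=0.$$

**Lemma 1.** *From $\Sigma$ one can compute a graph in which every run visits every vertex, and forms $D,G_1,\dots,G_J$, such that for all $n$ and $\sigma$:*

- *(a) If $n\in E_\sigma$, some run has $\sigma D>0$ and $G_i=0$ for all $i$.*
- *(b) If $n\notin E_\sigma$, every run has $\max_i|G_i|\ge\sigma D+z^T$, where $T$ is the step at which it reaches $\omega$.*

The proof obtains squares from two periods that differ by one. This echoes the classical use of $\operatorname{lcm}(a,a+1)=a^2+a$ to define multiplication from divisibility (see Robinson, 1949). Undecidable multiplicative questions about numbers generated by automata also appear in Endrullis et al. (2017).

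*Proof.* **The graph.** Start with an edge from the source $p_0$ to $p_1$. Then place blocks in series, with block $i$ leading from $p_i$ to $p_{i+1}$. The last $p_i$ has an edge to $\omega$. There are two kinds of block.

- A *counter* is a path $p_i\to u\to p_{i+1}$ with a self-loop at $u$. Its value is the number of visits to $u$.
- A *pair block* is a path $p_i\to v_1\to w_1\to v_2\to w_2\to p_{i+1}$, with self-loops at $w_1,w_2$ and an edge $w_2\to v_1$. Every run visits $v_1$ and $v_2$ equally often.

For each equation $y'=y^2$, add a pair block, four new unknowns, and the linear equations
$$a_1=y+2,\qquad a_2=y+3,\qquad m_1=y'+2y,\qquad m_2=y'+3y.\tag{2}$$
Add one counter for each unknown. Place two more counters last, with values $j_1,j_2$. Let $\tau$ be the step at which the first of these two is entered, and add the linear equations
$$j_1=\tau+y_1,\qquad j_2=\tau+y_2.$$

**The forms.** Each $p_i$ is visited once, so $\log z$ and $\tau\log z$ are forms. A counter of value $y$ satisfies
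$$\frac{x(p_{i+1})}{x(p_i)}=z^{y+1},\qquad \frac{x(u)}{x(p_i)}=\frac{z(1-z^y)}{1-z}.$$
Thus $y\log z$ and $\log\frac{1-z^y}{1-z^{\tilde y}}$ are forms, for any counter values $y,\tilde y$.

For each linear equation, include among the $G_i$ the difference of its two sides multiplied by $\log z$.

For a pair block entered at step $t$, write $x(v_1)=z^{t+1}R_1(z)$ and $x(v_2)=z^{t+3}R_2(z)$. Here $R_1,R_2$ are the polynomials with coefficients in $\{0,1\}$ that record the visit times. Include among the $G_i$ the two forms
$$\log\frac{R_k(z)(1-z^{a_k})}{1-z^{m_k}},\qquad k=1,2.\tag{3}$$
Finally, let $D=\log\frac{1-z^{j_1}}{1-z^{j_2}}$. It has the sign of $j_1-j_2$.

**Proof of (a).** Set the counters according to a solution with $y_1-y_2=\sigma$. In the pair block for $y'=y^2$, visit $v_1$ at steps $t+1+i(y+2)$ and $v_2$ at steps $t+3+i(y+3)$, for $0\le i<y$.

This is a legal walk. Round $i$ spends $i+1$ steps at $w_1$. It spends $y-1-i\ge1$ steps at $w_2$ if it is not the last round, and one step otherwise. Both forms (3) vanish. Choosing $j_k=\tau+y_k$ makes the remaining $G_i$ vanish and gives $\sigma D>0$.

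**Proof of (b).** There are three cases.

*Some linear equation fails.* Then some $|G_i|\ge\log16>2$, whereas $|D|<1$ and $z^T<1$.

*All linear equations hold, but one of the polynomials*
$$\Delta(\zeta)=R_k(\zeta)(1-\zeta^{a_k})-(1-\zeta^{m_k})$$
*is nonzero.* Its coefficients are integers in $[-2,2]$. Its degree is at most $\tau$, because the pair block and the counters for $a_k,m_k$ occupy disjoint time intervals before $\tau$. Its lowest nonzero term therefore gives
$$|\Delta(z)|\ge z^\tau\Big(1-\frac{2z}{1-z}\Big)\ge \frac{z^\tau}2.$$
So the form (3) has absolute value at least $\log(1+z^\tau/2)\ge z^\tau/4$. This suffices, since $|D|\le2z^{\tau+1}\le z^\tau/8$ and $z^T\le z^\tau/16$.

*All linear equations hold and every $\Delta$ is zero.* Dividing by $1-\zeta$ and setting $\zeta=1$ gives $R_k(1)a_k=m_k$. Since $R_1(1)=R_2(1)$, subtracting these two equations and using (2) gives $R_1(1)=y$. Hence $y'=y^2$, and the counters solve $\Sigma(n)$.

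As $n\notin E_\sigma$, we have $j_1-j_2=-\sigma$. Therefore
$$-\sigma D\ge|z^{j_1}-z^{j_2}|\ge z^{\max(j_1,j_2)}\ge z^T.\qquad∎$$

### A.2 The environment

The GUMDP has the following parts.

- **Input.** The initial state is $I_0$. From each of $I_0,I_1,I_2$, the next state is uniform on $\{I_0,I_1,I_2,r\}$.
- **Corridor.** A deterministic path of $K\ge2$ states begins at $r$ and ends at $c$. We fix $K$ in Appendix A.4.
- **Two copies of the graph.** In the graph of Lemma 1, replace each vertex by a path of $L$ states, and identify the vertex with the first state of its path. Take two copies, indexed by $\sigma=\pm$, and call their states *graph states*. Action $\sigma$ at $c$ leads to the source of copy $\sigma$.
- **Gates.** From each graph state of copy $\sigma$, the process moves with probability $1/2$ to a gate $g^\sigma$. Otherwise it follows a uniformly chosen outgoing edge. The gate leads deterministically to a state $q^\sigma$.

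Only $c,q^+,q^-$ are controlled. Each action at $q^\sigma$ is named by an integer vector $\alpha$ supported on uncontrolled states, with $\sum_s\alpha_s=0$. Its transition law is
$$\operatorname{Unif}(\mathcal S)+\eta\sum_s\alpha_s(e_s-\gamma P_s).\tag{4}$$
The entries sum to one. We choose one rational $\eta>0$ small enough that they are positive for all the actions below.

At $q^\sigma$, identify a form with the vector that has its coefficients $\alpha_v$ on copy $\sigma$, plus $\beta L(e_{I_2}-e_{I_0})$. The actions are:

- the *tests* $\pm G_i$;
- the *guards* $3e_v-2e_r-e_g\pm D$, for every graph state $v$ of copy $\sigma$ and both gates $g\in\{g^+,g^-\}$;
- the *special action* $-\sigma D$.

Tests and guards are called *ordinary*.

Let $h_n$ consist of $I_0$, then $n-1$ visits to $I_1$, then $I_2$, then the corridor. This sequence has positive probability and involves no decision before its last state $c$.

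### A.3 Reading logarithms from the value function

The *load* of a state is its unnormalized discounted visit count. For a load vector $o\ge0$, put $\Phi(o)=\sum_s(o(s)\log o(s)-o(s))$. The final loads always sum to $B$. Minimizing $F_1$ is therefore equivalent to minimizing the expectation of $\Phi$ at the final loads.

For any $o\ge0$, define
$$V_t(s,o)=\min_\pi\mathbb E_\pi\Big[\Phi\Big(o+\sum_{k\ge t}\gamma^ke_{s_k}\Big)\,\Big|\,s_t=s\Big].$$
Suppose the agent is at $q^\sigma$ at time $t-1$, and $o$ contains the visits at times $0,\dots,t-1$. Put
$$\varepsilon=\gamma^t,\qquad W(s)=\frac{V_t(s,o)-\Phi(o)}{\varepsilon},\qquad \lambda(s)=W(s)-\gamma P_sW,$$
where $\lambda$ is defined on uncontrolled states. By (4), **the optimal actions are exactly those minimizing $\langle\alpha,\lambda\rangle$.**

**Lemma 2.** *There is a computable constant $C$, depending only on $\gamma$, such that for every $\mu>0$:*

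- *(i) $|\lambda(s)-\log(o(s)+\varepsilon)|\le C$ for every uncontrolled $s$.*
- *(ii) If every graph state of one copy has load at least $\mu$, there is a number $\kappa$ with $|\lambda(v)-\log o(v)-\kappa|\le C\varepsilon/\mu$ for all graph states $v$ of that copy.*
- *(iii) If $o(I_0),o(I_2)\ge\mu$, then $\big|\lambda(I_2)-\lambda(I_0)-\log\frac{o(I_2)}{o(I_0)}\big|\le C\varepsilon/\mu$.*

*Proof.* Add the future visits to $o$ in any order. A visit to $s$ at time $t+k$ changes $\Phi$ by the integral of $\log$ over an interval of length $\varepsilon\gamma^k$. This interval lies in $[o(s),o(s)+B\varepsilon]$.

(i) The average of $\log$ over $[u,u+w]$ is at least $\log(u+w)-1$. So the average for this visit differs from $\ell(s):=\log(o(s)+\varepsilon)$ by at most $1+\log B+k\log(1/\gamma)$.

Let $W^{\rm lin}$ be the optimal value of the standard discounted MDP with state cost $\ell$. Summing over visits and minimizing over policies gives
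$$\|W-W^{\rm lin}\|_\infty\le C_0:=\sum_{k\ge0}\gamma^k\big(1+\log B+k\log(1/\gamma)\big).$$
At an uncontrolled state, $W^{\rm lin}(s)-\gamma P_sW^{\rm lin}=\ell(s)$. This proves (i) with constant $2C_0$.

(ii) Start at $v$ at time $t$, and let $t+N$ be the first time at the gate $g$ of this copy. Then $\mathbb P(N=j)=2^{-j}$, whatever $v$ is, and no decision occurs before that time.

Whatever happens afterwards, deleting the first $N$ visits subtracts from the final value of $\Phi$ the amount
$$\varepsilon\sum_{k<N}\gamma^k\big(\log o(s_{t+k})+\theta_k\big),\qquad 0\le\theta_k\le B\varepsilon/\mu.$$
These bounds hold for every continuation, so they survive minimization over policies. Therefore
$$W(v)=\kappa'+Z(v)+\theta(v),\qquad 0\le\theta(v)\le B^2\varepsilon/\mu,$$
where
$$Z(v)=\mathbb E_v\sum_{k<N}\gamma^k\log o(s_{t+k}),\qquad \kappa'=\sum_{j\ge1}2^{-j}\,\frac{V_{t+j}(g,o)-\Phi(o)}{\varepsilon}.$$
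The number $\kappa'$ does not depend on $v$. Moreover, $Z(v)-\gamma\sum_{v'\ne g}P_v(v')Z(v')=\log o(v)$. This proves (ii) with constant $B^2$ and $\kappa=(1-\gamma/2)\kappa'-\gamma W(g)/2$.

(iii) The two states have the same transition law, so $\lambda(I_2)-\lambda(I_0)=W(I_2)-W(I_0)$. Delete only the first visit and argue as in (ii). For $I\in\{I_0,I_2\}$, this gives $W(I)=\kappa''+\log o(I)+\theta(I)$, with a common $\kappa''$ and $0\le\theta(I)\le B\varepsilon/\mu$.

Any $C\ge\max(2C_0,B^2)$ works. ∎

### A.4 Proof of Theorem 1

Let $\Lambda\ge1$ bound the $\ell_1$-norms of the vectors $D,G_1,\dots,G_J$. Neither $\Lambda$ nor $C$ depends on $K$. Choose $K$ so that
$$\rho:=e^{6C}B^3\gamma^{2K}<\frac1{2\Lambda(B+C)}.$$

**Lemma 3.** *Fix $n$, and consider histories that extend $h_n$ and end at $q^\sigma$.*

- *(a) If $n\in E_\sigma$ and action $\sigma$ is taken after $h_n$, then with positive probability the next decision occurs at a history where only the special action is optimal.*
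- *(b) If at some such history only the special action is optimal, then the action taken after $h_n$ was $\sigma$, and $n\in E_\sigma$.*

*Proof.* Let $t_0$ be the time at which the source of a copy is first entered. A run in that copy gives each vertex $v\ne\omega$ the load $\gamma^{t_0}x(v)$. The sequence $h_n$ gives $I_0$ and $I_2$ the loads $1$ and $\gamma^n$. Call these the *reference loads*. Pairing the vector of a form with their logarithms gives exactly the value of that form on the run.

(a) With positive probability, the process follows the run of Lemma 1(a), circles in the sink for any prescribed number of rounds, and then moves through the gate to $q^\sigma$.

Let the number of rounds grow. Then $\varepsilon\to0$, while the loads of $I_0$, $I_2$, $r$ and all graph states of copy $\sigma$ stay bounded away from zero. By Lemma 2(ii) and (iii), the scores $\langle\pm G_i,\lambda\rangle$ tend to $0$, and the score of the special action tends to a negative number.

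Both gates have load $O(\varepsilon)$. By Lemma 2(i), the score of every guard tends to $+\infty$. So the special action is the only optimal one after enough rounds.

(b) We first use the guards to show that the history contains a complete run, and that everything after the first gate visit has negligible weight.

Let $t_g<t$ be the first time at which either gate is visited, and let $g$ be that gate. For a graph state $v$ of copy $\sigma$, let $t_v\ge t_0$ be its first visit time, or $t_v=t$ if it is unvisited. Writing $\bar o=o+\varepsilon$, we have
$$\bar o(v)\le B\gamma^{t_v},\qquad \bar o(r)\ge\gamma^{t_0-K},\qquad \bar o(g)\ge\gamma^{t_g}.$$
The special action beats the guard $3e_v-2e_r-e_g-\sigma D$, so $3\lambda(v)-2\lambda(r)-\lambda(g)>0$. Lemma 2(i) gives $\bar o(g)<e^{6C}\bar o(v)^3/\bar o(r)^2$. Hence
$$\gamma^{t_g-t_0}<\rho\,\gamma^{3(t_v-t_0)}.\tag{5}$$

Since $\rho<1$, this forces $t_v<t_g$. Thus every graph state of copy $\sigma$ was visited before any gate. It follows that the action after $h_n$ was $\sigma$, and that the process then completed a run. Let $T\ge1$ be the step at which this run reaches $\omega$.

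Put $\mu=\gamma^{t_0}z^{T+1}$. It is a lower bound for all reference loads and for the loads of all graph states of this copy. Applying (5) to $v=\omega$ gives
$$\varepsilon/\mu\le\gamma^{t_g}/\mu\le\rho z^{2T-1}\le\rho z^T.$$

Between the end of the run and $t_g$, only states of the sink are visited. So each load occurring in a form exceeds its reference load by at most $B\gamma^{t_g}$. This changes its logarithm by at most $B\rho z^T$. Together with Lemma 2(ii) and (iii), this gives, for each $F\in\{D,G_1,\dots,G_J\}$,
$$|\langle F,\lambda\rangle-F(\text{run})|\le\Lambda(B+C)\rho z^T<z^T/2.$$
The number $\kappa$ cancels because the coefficients on graph states sum to zero.

The special action also beats every test, so $|\langle G_i,\lambda\rangle|<\sigma\langle D,\lambda\rangle$ for all $i$. The run therefore satisfies $\max_i|G_i|<\sigma D+z^T$. By Lemma 1(b), $n\in E_\sigma$. ∎

*Proof of Theorem 1.* Let $\mathcal M$ be the GUMDP above, and let $\mathcal M_0$ be obtained by deleting both special actions. Exchanging the two copies is a symmetry of $\mathcal M_0$ that fixes $h_n$ and preserves the objective. So both actions after $h_n$ have the same optimal value $Q_0$ in $\mathcal M_0$.

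Suppose $n\notin E_\sigma$ and action $\sigma$ is taken after $h_n$. By Lemma 3(b), at every later visit to either $q^+$ or $q^-$, some ordinary action is optimal in $\mathcal M$. By (1), some optimal continuation avoids the special actions. Hence $Q^*(h_n,\sigma)=Q_0$.

Suppose instead that $n\in E_\sigma$. By Lemma 3(a), an optimal continuation for $\mathcal M_0$ takes, with positive probability, an action that is not optimal in $\mathcal M$. By (1), $Q^*(h_n,\sigma)<Q_0$.

Since $E_+$ and $E_-$ are disjoint, action $\sigma$ is optimal exactly when $n\notin E_{-\sigma}$. ∎

### A.5 Proof of Corollary 1

(1) Take $E_+,E_-$ inseparable, and suppose a computable optimal policy exists. Given $n$, follow $h_n$. At each step, approximate the action probabilities until an action of positive probability is found, and append it to the history. By (1), the last action found, $\sigma(n)$, is optimal. Then $\{n:\sigma(n)=+\}$ is decidable, contains $E_+$ and avoids $E_-$, a contradiction.

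(2) The truncated values are rational linear combinations of logarithms of positive rationals. They can be compared exactly by clearing denominators and exponentiating. A computable horizon would therefore give a computable optimal policy.

(3) Truncation approximates $Q^*$ to any requested precision, so non-optimality is r.e. For hardness, let $E_+$ be the halting set and $E_-=\emptyset$, and ask about action $-$ after $h_n$.

(4) Given a Diophantine equation, convert it into a system without the parameter $n$. Add fresh unknowns with $y_1=y_2+1$. Build $\mathcal M$ and $\mathcal M_0$, and start both at $r$. No form now involves the input states, so Appendix A.4 applies with the corridor in place of $h_n$. The two optimal values differ exactly when the equation is solvable. ∎

## B Supplementary materials for Sec. 4

### B.1 Proof of Theorem 2

The proof combines action elimination (MacQueen, 1967), potential-based shaping (Ng et al., 1999), and the bounded-gap idea for integral discounting (Boker and Henzinger, 2014).

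Let $X=\sum_t\gamma^te_{s_t,a_t}$, so that $\|X\|_1\le2$. Up to a constant, the objective is $c^\top X+X^\top MX$, with $M$ symmetric. Let $m=\max_{i,j}|M_{ij}|$. Let $N$ be a common denominator of the entries of $c$, $M$ and $\gamma P$.

A *price* is a map $g:\mathcal S\times\mathcal A\to\frac1N\mathbb Z\cup\{\infty\}$ with at least one finite entry per state. Pairs of infinite price are forbidden. Let $U(s,g)$ be the minimum of $\mathbb E[g^\top X+X^\top MX]$ from $s$.

Writing $X=e_{s,a}+\gamma X'$ gives
$$U(s,g)=\min_a\Big\{g(s,a)+e_{s,a}^\top Me_{s,a}+\gamma^2\sum_{s'}P(s'|s,a)\,U\big(s',\,b(g+2Me_{s,a})\big)\Big\}.\tag{6}$$
Because $b$ is an integer, $b(g+2Me_{s,a})$ is again a price.

**Reducing a price.** Let $v$ be the optimal value of the standard MDP with cost $g$. Define
$$A(s,a)=g(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')-v(s)\ge0.$$
Suppose a policy plays a pair with $A(s,a)>16m$ at time $k$, with positive probability. On that event, switch instead to a policy that is optimal for the linear cost $g$. The conditional expected linear cost falls by more than $16m\gamma^k$.

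The old and new trajectories agree before time $k$. Their quadratic costs therefore differ by at most
$$m\|X-\tilde X\|_1\|X+\tilde X\|_1\le16m\gamma^k.$$
The switch is a strict improvement, so optimal policies avoid all such pairs.

Put $\psi=\lfloor v\rfloor$. Set $\hat g(s,a)=\infty$ if $A(s,a)>16m$, and otherwise set
$$\hat g(s,a)=g(s,a)+\gamma\sum_{s'}P(s'|s,a)\psi(s')-\psi(s).$$
The added terms telescope in expectation. Hence
$$U(s,g)=\psi(s)+U(s,\hat g),\tag{7}$$
and every optimal policy for $(s,\hat g)$ is optimal for $(s,g)$.

**The finite MDP.** The finite entries of $\hat g$ lie in $\frac1N\mathbb Z\cap[-1,16m+1]$. There are at most $(N(16m+2)+2)^{|\mathcal S||\mathcal A|}$ prices with this property, which is exponential in the input length.

Substituting (7) into the right side of (6) gives the Bellman equation of a finite rational MDP on pairs $(s,\hat g)$, with discount $\gamma^2$. Each of its transitions and costs is computable in polynomial time. Its unique solution is the restriction of $U$, which is therefore rational and computable in exponential time by linear programming.

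Start with memory $\hat c$, play a minimizing action, and update the memory to the next reduced price. By (6), (7) and induction, following this rule for $k$ steps and then continuing optimally is optimal. Letting $k\to\infty$ shows that this finite-memory policy is optimal.

Finally, after a history with running occupancy $o=\sum_{k<t}\gamma^ke_{s_k,a_k}$, the remaining problem has price $b^t(c+2Mo)$, up to a positive factor and an additive constant. So (6) and (7) decide which actions are optimal after that history. ∎

### B.2 Proof of Theorem 3

By naming intermediate products, any Diophantine equation becomes a system $R_1(y)=\dots=R_J(y)=0$ of integer polynomials of degree at most two, with $y\in\mathbb Z_{\ge0}^k$. Solvability of such systems is therefore undecidable.

Create a state for each digit vector $\delta\in\{0,\dots,b-1\}^k$, and a state $q$. From a digit state, the next state is uniform on the digit states and $q$. Each action at $q$ leads to its own absorbing state.

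For the final load vector $x$, put
$$Y_0=b\,x(q),\qquad Y_i=\sum_\delta\delta_i\,x(\delta)\quad(1\le i\le k).$$
If $q$ is reached at time $T$, then $Y_0=\gamma^{T-1}$ and $Y_i=Y_0y_i$. Here $y_i$ is the integer whose base-$b$ digits were generated in coordinate $i$. Every $y\in\mathbb Z_{\ge0}^k$ has positive probability.

Assign each absorbing state $s$ a quadratic form $\varphi_s(x)$. The ordinary absorbing states receive the forms $\pm Y_0^2R_j(Y_1/Y_0,\dots,Y_k/Y_0)$. One special absorbing state receives $-Y_0^2/2$.

Take two copies of this environment, each with forms in its own loads, and delete the special action from the second. The first action selects a copy and enters its zero digit state. Use the objective
$$\sum_{s\text{ absorbing}}x(s)\varphi_s(x)+\Theta\|x\|_2^2.$$
This is a rational cubic polynomial in $d$. The Hessian of the first term has a computable bound on the set of possible loads. Hence a computable integer $\Theta$ makes the objective convex on the simplex.

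By symmetry, the law of $\|x\|_2^2$ does not depend on the policy. At $q$, the agent therefore chooses the smallest $\varphi_s$. The best ordinary choice gives $-Y_0^2\max_j|R_j(y)|$. Since each $R_j(y)$ is an integer, the special choice is strictly better exactly when $y$ solves the system.

Thus entering the second copy is optimal if and only if the system has no solution. ∎
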